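# The Price of an Unknown Noise Level in Nonlinear Bayesian Experimental Design, with Application to Polynomial Surrogates under Uniform Priors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The design that maximizes the expected information gain depends on the noise level, which is often unknown when the experiments are planned. We determine how much this can cost for non-adaptive designs with additive Gaussian noise. Suppose that the standard deviation lies in $[\sigma_-,\sigma_+]$, and let $\kappa=\sigma_+/\sigma_-$. For every prior, every square-integrable forward model on a compact design space and every number $n$ of runs, some randomized design retains in expectation the fraction $1/(1+\frac12\log\kappa)$ of the optimal gain at every noise level. This fraction is exactly optimal for each $n$ and $\kappa$, already for polynomial models with one uniformly distributed parameter. We obtain the exact value for any other set of noise levels as well. Without randomization, the worst-case loss factor has order $1+n(\kappa^{1/n}-1)$, and a reweighted greedy algorithm attains the optimal value $(\frac12+o(1))\log\kappa$ when $\kappa\to\infty$ and $n\ge(\log\kappa)^2$. Finally, consider a uniform prior on a box and a downward closed polynomial surrogate with $P+1$ terms. Its loss factor over all positive noise levels is $O(\log(P+1))$, and this order is attained when $n\le\sqrt P$.

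KEY WORDS: Bayesian optimal experimental design; Expected information gain; Maximin efficiency; Polynomial surrogates; Magnitude; Lower bounds

## 1. INTRODUCTION

A Bayesian design is usually computed for a nominal noise level [6]. The study of shock-tube experiments by Bisetti, Kim, Knio, Long and Tempone [3] shows that this choice matters. They use a uniform prior on a box and a polynomial surrogate of the kinetic model. At standard deviation $0.25$, their best two-run design repeats the hottest experiment. At $0.025$, repetition should be avoided. The level that they later infer from legacy data lies between the two. It is natural to ask whether their procedure can be improved to return one design that is nearly optimal at all plausible noise levels. We determine how far such an improvement can go. The results concern the exact expected information gain, so the lower bounds apply whichever estimator is used.

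Our criterion is the standardized maximin efficiency [9]. For an unknown nonlinear regression parameter, Braess and Dette [4] showed that maximin D-optimal designs need more and more support points as the parameter range grows. Algorithms for designs that are robust to hyperparameters, including those of the noise, are developed in [2, 8]. Robustness to perturbations of the prior or of the model is treated in [11, 1]. In [15, 16, 19], several submodular objectives are maximized at once, and the result is compared with the best robust solution. These algorithmic guarantees do not say how good the best robust design is in comparison with a design that knows the noise level. Logarithmic guarantees for families of concave objectives are familiar in network design [12], but we know of no sharp answer for the information gain of nonlinear models.

We show that the worst-case loss factor of randomized designs is exactly the *magnitude*, in the sense of Leinster and Willerton [17], of the set of logarithms of the possible noise levels. For the interval $[0.025,0.25]$ spanned in [3], this gives a guaranteed expected efficiency of about 46%, and no larger number is valid for all polynomial surrogates. The magnitude of the whole real line is infinite. Nevertheless, under a uniform prior on a box, any given polynomial surrogate has a finite loss factor over all noise levels, and we bound it by the logarithm of the number of terms.

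Section 2 sets up the problem, constructs the worst-case models and proves the exact formula. Section 3 treats designs without randomization. Section 4 treats polynomial surrogates of a given size, and Section 5 concludes.

## 2. EXPECTED INFORMATION GAIN UNDER AN UNKNOWN NOISE LEVEL

### 2.1. Data, model and efficiency

The parameter $\theta$ has an arbitrary prior. A run with setup $\xi\in\mathcal X$ produces the scalar or vector observation

$$y=g(\theta,\xi)+\sigma Z,$$

where $Z$ is standard Gaussian, independent of $\theta$ and independent between runs. We assume throughout that $\mathcal X$ is a compact metric space, possibly finite, that $\xi\mapsto g(\cdot,\xi)$ is continuous into $L^2$ of the prior, and that some $g(\cdot,\xi)$ is not almost surely constant. A *model* consists of a prior and such a function $g$. Logarithms are natural unless a base is shown.

A *design* $S$ is a finite list of setups, with repetitions allowed, chosen before any data are seen. Concatenation is written $S+S'$. The expected information gain $I(S,\sigma)$ is the mutual information between $\theta$ and the data at noise level $\sigma$. For a budget of $n$ runs, define the optimal gain and the efficiency by

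$$I_n^*(\sigma)=\max_{|S|=n}I(S,\sigma),\qquad r(S,\sigma)=\frac{I(S,\sigma)}{I_n^*(\sigma)} .$$

A *randomized design* is a probability measure $w$ on $\mathcal X^n$. For a nonempty set $\mathcal N\subset(0,\infty)$ of noise levels, the *price* of the model is

$$\Pi(\mathcal N)=\inf_w\ \sup_{\sigma\in\mathcal N}\ \frac1{\mathbb E_{S\sim w}\,r(S,\sigma)} .$$

Restricting $w$ to point masses defines the deterministic price $\Pi^{\rm det}(\mathcal N)$. Clearly $\Pi^{\rm det}\ge\Pi\ge1$.

### 2.2. Properties of the information gain

For a square-integrable random vector $X$, let $\mathcal I(X)$ be the mutual information between $X$ and $X+Z$. Then $I(S,\sigma)=\mathcal I(G_S/\sigma)$, where $G_S$ stacks the model outputs of the runs in $S$.

**Lemma 1**

(i) The function $t\mapsto\mathcal I(\sqrt t\,X)$ is concave and nondecreasing on $[0,\infty)$. For every constant $a$, $\mathcal I(X)\le\frac12\mathbb E|X-a|^2$.

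(ii) We have $\mathcal I((X,X'))\le\mathcal I(X)+\mathcal I(X')$, with equality if $X$ and $X'$ are independent. Moreover,

$$0\le I(S+S',\sigma)-I(S,\sigma)\le\sum_{\xi\in S'}\big[I(S+\xi,\sigma)-I(S,\sigma)\big].$$

(iii) For any joint law, $\sqrt{\mathcal I(X+X')}\le\sqrt{\mathcal I(X)}+\sqrt{\mathcal I(X')}$.

(iv) If $|X-\mathbb EX|^2\le2$ almost surely, then $\mathcal I(X)\ge\frac1{16}\mathbb E|X-\mathbb EX|^2$.

*Proof*

(i) By [14], the derivative in $t$ is half the minimum mean square error of estimating $X$. This error is nonincreasing in $t$ and is at most $\mathbb E|X-a|^2$.

(ii) These are standard consequences of the chain rule, since the observations are conditionally independent given the signal.

(iii) For $0<a<1$, the observations $X/\sqrt a+Z$ and $X'/\sqrt{1-a}+Z'$ determine $X+X'+\sqrt a\,Z+\sqrt{1-a}\,Z'$. Data processing, (ii) and (i) give

$$\mathcal I(X+X')\le\frac{\mathcal I(X)}a+\frac{\mathcal I(X')}{1-a}.$$

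Now minimize over $a$.

(iv) Let $p_x$ be the density of $x+Z$, let $\bar p=\mathbb Ep_X$, and let $X'$ be an independent copy of $X$. The Kullback–Leibler divergence dominates $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The triangle inequality for $\mathsf H$ therefore gives

$$\mathcal I(X)\ge\mathbb E\,\mathsf H^2(p_X,\bar p)\ge\tfrac14\mathbb E\,\mathsf H^2(p_X,p_{X'})=\tfrac12\mathbb E\big[1-e^{-|X-X'|^2/8}\big].$$

Since $|X-X'|^2\le8$ and $1-e^{-u}\ge u/2$ on $[0,1]$, the claim follows. □

By (i) and (iii), the gain is continuous in the design. Hence there is an optimal $n$-run design $S_\sigma$ at each level $\sigma$. By (i),

$$I(S,\sigma)\ge\min(1,\tau^2/\sigma^2)\,I(S,\tau),\tag{1}$$

and the same inequality holds for $I_n^*$. Put

$$z(\sigma,\tau)=\min(\sigma/\tau,\tau/\sigma)=e^{-|\log\sigma-\log\tau|}.$$

Applying (1) to the numerator and to the denominator of $r$ gives

$$r(S,\sigma)\ge z(\sigma,\tau)^2\,r(S,\tau).\tag{2}$$

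A better bound holds for pairs of optimal designs. By (1),

$$r(S_\tau,\sigma)\ge\min(1,\tau^2/\sigma^2)\,\frac{I_n^*(\tau)}{I_n^*(\sigma)}.$$

Multiply this by the same inequality with $\sigma$ and $\tau$ exchanged. The optimal values cancel, leaving $r(S_\tau,\sigma)\,r(S_\sigma,\tau)\ge z(\sigma,\tau)^2$. Consequently

$$\tfrac12\big[r(S_\tau,\sigma)+r(S_\sigma,\tau)\big]\ge z(\sigma,\tau).\tag{3}$$

### 2.3. Worst-case models

Inequality (1) is nearly an equality for an experiment that detects a rare event. For $0<\epsilon\le1/2$, let $X_\epsilon$ equal $\sqrt{2\log(1/\epsilon)}$ with probability $\epsilon$ and $0$ otherwise. Let $H(\epsilon)$ be its entropy. The next lemma is the scalar all-or-nothing phenomenon (see [18]). We include the short proof.

**Lemma 2**

For all $t\ge0$, $\mathcal I(\sqrt t\,X_\epsilon)\le H(\epsilon)\min(1,t)$. Moreover, $\mathcal I(X_\epsilon)/H(\epsilon)\to1$ as $\epsilon\to0$.

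*Proof*

Write $\ell=\log(1/\epsilon)$. The information is at most $H(\epsilon)$. By Lemma 1(i), it is also at most $t\epsilon\ell\le tH(\epsilon)$.

Fix $\delta>0$, put $Y=(1+\delta)X_\epsilon+Z$, and consider the event $\{Y>\sqrt{2\ell}\}$. Its probability is at most $2\epsilon$. Its conditional probability given $X_\epsilon\ne0$ is at least $1-e^{-\delta^2\ell}$. Keep only the contribution of $X_\epsilon\neq0$ to the mutual information and apply data processing to this event:

$$\mathcal I((1+\delta)X_\epsilon)\ge\epsilon\Big[(1-e^{-\delta^2\ell})\log\frac1{2\epsilon}-\log2\Big]=(1-o(1))H(\epsilon).$$

By concavity, $\mathcal I(X_\epsilon)\ge(1+\delta)^{-2}\mathcal I((1+\delta)X_\epsilon)$. Let $\epsilon\to0$ and then $\delta\to0$. □

**Proposition 1**

Fix $n\ge1$, levels $\sigma_1<\dots<\sigma_m$ and $\gamma>0$. There is a model with $\theta\sim\mathcal U(-1,1)$, finitely many setups and scalar outputs polynomial in $\theta$, which has the following property. Each setup has a type in $\{1,\dots,m\}$, and every $n$-run design with $n_j$ runs of type $j$ satisfies

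$$r(S,\sigma_i)\le\gamma+\sum_{j=1}^m\frac{n_j}n\,z(\sigma_i,\sigma_j),\qquad i=1,\dots,m.\tag{4}$$

*Proof*

For small $\eta>0$, choose $\epsilon_j$ with $H(\epsilon_j)=\eta/\sigma_j$. The setups are the pairs $(j,l)$ with $1\le j\le m$ and $1\le l\le n$, and $j$ is the type. The output of $(j,l)$ is $\sigma_jX_{j,l}$, where the $X_{j,l}$ are independent and $X_{j,l}$ has the law of $X_{\epsilon_j}$. These finitely many variables can be realized as step functions of $\theta$.

By Lemma 2, the gain of one run of type $j$ at level $\sigma_i$ is at most

$$\frac\eta{\sigma_j}\min\Big(1,\frac{\sigma_j^2}{\sigma_i^2}\Big)=\frac\eta{\sigma_i}\,z(\sigma_i,\sigma_j).\tag{5}$$

Subadditivity gives $I(S,\sigma_i)\le(\eta/\sigma_i)\sum_jn_jz(\sigma_i,\sigma_j)$, whether or not runs are repeated.

The design $(i,1),\dots,(i,n)$ has independent outputs. Hence $I_n^*(\sigma_i)\ge(1-o(1))n\eta/\sigma_i$ as $\eta\to0$. For small $\eta$, this proves (4) with $\gamma/2$ in place of $\gamma$.

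Finally, approximate the step functions by polynomials in $L^2$. By Lemma 1(i) and (iii), the finitely many gains $I(S,\sigma_i)$ converge. Thus (4) holds for a sufficiently accurate approximation. □

### 2.4. The exact price

For $\mathcal N=\{\sigma_1<\dots<\sigma_m\}$, put

$$a_i=\frac{\sigma_{i+1}-\sigma_i}{\sigma_{i+1}+\sigma_i}=\tanh\Big(\frac12\log\frac{\sigma_{i+1}}{\sigma_i}\Big),\qquad \mu(\mathcal N)=1+\sum_{i=1}^{m-1}a_i .$$

Set $a_0=a_m=1$ and $\omega_i=(a_{i-1}+a_i)/2>0$. By [17, Theorem 4],

$$\sum_j z(\sigma_i,\sigma_j)\,\omega_j=1\quad\text{for every }i,\qquad\sum_j\omega_j=\mu(\mathcal N).\tag{6}$$

To check this directly, use $z(\sigma_i,\sigma_{i+1})=(1-a_i)/(1+a_i)$. By induction, the terms with $j>i$ sum to $(1-a_i)/2$, and those with $j<i$ sum to $(1-a_{i-1})/2$.

The number $\mu(\mathcal N)$ is the magnitude of $\log\mathcal N\subset\mathbb R$. For infinite $\mathcal N$, define it as the supremum over finite subsets. In particular,

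$$\mu([\sigma_-,\sigma_+])=1+\tfrac12\log(\sigma_+/\sigma_-).$$

**Theorem 1**

For every $n\ge1$ and every nonempty $\mathcal N\subset(0,\infty)$,

$$\sup_{\rm models}\Pi(\mathcal N)=\mu(\mathcal N).$$

The supremum is unchanged if it is restricted to models with one parameter $\theta\sim\mathcal U(-1,1)$ and finitely many scalar polynomial outputs.

*Proof*

Suppose first that $\mathcal N$ is finite. The matrix $\mathsf Z=(z(\sigma_i,\sigma_j))$ is positive semidefinite, because $e^{-|x|}$ is a positive definite function. For any probability vector $\pi$, (6) and the Cauchy–Schwarz inequality give

$$1=(\pi^\top\mathsf Z\omega)^2\le(\pi^\top\mathsf Z\pi)(\omega^\top\mathsf Z\omega)=(\pi^\top\mathsf Z\pi)\,\mu(\mathcal N).$$

If the noise level is drawn from $\pi$, answer with the optimal design for an independent draw from $\pi$. By (3), the expected efficiency is

$$\sum_{i,j}\pi_i\pi_j\,r(S_{\sigma_j},\sigma_i)\ge\pi^\top\mathsf Z\pi\ge\frac1{\mu(\mathcal N)}.$$

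The minimax theorem for matrix games now gives one mixture of $S_{\sigma_1},\dots,S_{\sigma_m}$ whose expected efficiency is at least $1/\mu(\mathcal N)$ at every level.

Conversely, take the model of Proposition 1. By (4) and (6), every design satisfies

$$\sum_i\frac{\omega_i}{\mu(\mathcal N)}\,r(S,\sigma_i)\le\gamma+\frac1{\mu(\mathcal N)}.\tag{7}$$

The same holds in expectation for every randomized design. Letting $\gamma\to0$ proves the lower bound.

For infinite $\mathcal N$, the lower bound follows by passing to finite subsets. For the upper bound, assume $\mu(\mathcal N)<\infty$. The sets

$$\{w:\mathbb E_w\,r(S,\sigma)\ge1/\mu(\mathcal N)\},\qquad\sigma\in\mathcal N,$$

are weakly closed, and they have the finite intersection property by the finite case. The probability measures on $\mathcal X^n$ form a weakly compact set, so the intersection is nonempty. □

**Remark 1**

For the two levels $0.025$ and $0.25$ of [3], the optimal guarantee is $11/20$. For the whole interval between them it is $1/(1+\frac12\log10)\approx0.465$. By (7), averaging the efficiency over a hyperprior on $\sigma$ does not improve the worst-case guarantee.

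**Remark 2**

In Proposition 1, the choice of $\eta$ does not depend on $n$. For large $n$, the lower bound therefore holds with arbitrarily large optimal gains. Its cause is nonlinearity: a model that is linear in one parameter has price $1$, because repeating the most sensitive run is optimal at every level.

## 3. DESIGNS WITHOUT RANDOMIZATION

In this section, $\mathcal N=[\sigma_-,\sigma_+]$, $\kappa=\sigma_+/\sigma_->1$ and $L=\log\kappa$. The *$m$-point grid* consists of the levels whose logarithms are the midpoints of $m$ equal subintervals of $\log\mathcal N$.

### 3.1. Dependence on the number of runs

**Lemma 3**

Let $m\le n$ and $n'=\lfloor n/m\rfloor$. Suppose there are $m$ designs of $n'$ runs such that, at every level in a given set, one of them has gain at least $aI_{n'}^*$. Then one design of $n$ runs has efficiency at least $a/(2m)$ on that set.

*Proof*

Concatenate the designs and fill the remaining runs arbitrarily. Since $n\le2mn'$, subadditivity gives $I_n^*\le2mI_{n'}^*$. □

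**Theorem 2**

For every $n\ge1$ and $\kappa>1$, let $b=1+n(\kappa^{1/n}-1)$. Then

$$\frac b5\le\sup_{\rm models}\Pi^{\rm det}(\mathcal N)\le2e\,b .$$

For $n=1$ the supremum equals $\kappa$. The lower bounds hold for polynomial models with one uniformly distributed parameter.

*Proof*

Take an optimal $\lfloor n/m\rfloor$-run design at each level of the $m$-point grid. By (2), Lemma 3 applies with $a=\kappa^{-1/m}$. Thus $\Pi^{\rm det}\le2m\kappa^{1/m}$ for all $m\le n$.

If $n\le L$, choose $m=n$. Since $\kappa^{1/n}\ge e$, the bound is at most $2eb/(e-1)$. If $n>L$, choose $m=\lceil L\rceil$. The bound is then at most $2e(1+L)\le2eb$.

For the lower bound, apply Proposition 1 to $n+1$ levels in geometric progression with ratio $R=\kappa^{1/n}$. Given a design, let $U$ be the nonempty set of types that it does not use. Then $\sum_j(n_j-1)_+=|U|-1$, and hence

$$\sum_{i\in U}\sum_jn_jR^{-|i-j|}\le\sum_{i\in U}\sum_{j\ne i}R^{-|i-j|}+\sum_j(n_j-1)_+\sum_{i\ne j}R^{-|i-j|}\le\frac{4|U|}{R-1}.$$

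By (4), some level has efficiency at most $\gamma+4/(n(R-1))$. Letting $\gamma\to0$, the supremum is at least $\max(1,(b-1)/4)\ge b/5$.

If $n=1$, (4) bounds the efficiency at the unused level by $\gamma+1/\kappa$. By (2), the design that is optimal at $\sqrt{\sigma_-\sigma_+}$ always has efficiency at least $1/\kappa$. □

### 3.2. Reweighted greedy algorithm

In [3], runs are selected one at a time at a fixed noise level. Algorithm 1 also selects them one at a time, but it gives more weight to the levels that are currently served worst. Multiplicative weights and the separate treatment of large increments are known devices in multi-objective submodular maximization [19]. Here they are combined with (3), which yields the optimal constant without the usual loss of a factor $1-1/e$.

Fix $0<\varepsilon<1$ and put

$$m=\lceil L/\varepsilon\rceil,\qquad\alpha=\frac{2(1-\varepsilon)^6}L,\qquad\lambda=\frac{\log m}{\varepsilon\alpha}.$$

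The values of $I_n^*$ on the $m$-point grid are inputs to the algorithm.

**Algorithm 1** Reweighted greedy selection

1. Start with the empty design $S$.
2. Let $D$ be the set of grid levels with $r(S,\sigma)<\alpha$. If $D$ is empty, return $S$.
3. Put $\Delta_\xi(\sigma)=r(S+\xi,\sigma)-r(S,\sigma)$.
4. *Large step.* If $\Delta_\xi(\sigma)\ge\varepsilon/\lambda$ for some $\xi\in\mathcal X$ and $\sigma\in D$, append such a $\xi$ to $S$ and go to 2.
5. *Small step.* Otherwise, append a maximizer of $\sum_{\sigma\in D}e^{-\lambda r(S,\sigma)}\Delta_\xi(\sigma)$ and go to 2.

**Theorem 3**

For each $0<\varepsilon<1$ there is $L_0$ such that the following holds for every model. If $L\ge L_0$ and $n\ge L^2$, then Algorithm 1 returns a design of at most $n$ runs with

$$r(S,\sigma)\ge\frac{2(1-\varepsilon)^7}{L}\qquad\text{for all }\sigma\in[\sigma_-,\sigma_+].$$

Consequently, $\sup_{\rm models}\Pi^{\rm det}(\mathcal N)=(\frac12+o(1))\log\kappa$ as $\kappa\to\infty$, uniformly in $n\ge(\log\kappa)^2$.

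*Proof*

A large step raises the efficiency at some level in $D$ by at least $\varepsilon^2\alpha/\log m$. There are therefore at most $m\lceil\varepsilon^{-2}\log m\rceil$ large steps. This number is $O_\varepsilon(L\log L)$, so it is at most $\varepsilon n-1$ when $L$ is large.

Consider a small step. Put

$$W=\sum_{\sigma\in D}e^{-\lambda r(S,\sigma)},\qquad \pi_\sigma=e^{-\lambda r(S,\sigma)}/W\quad(\sigma\in D).$$

For $\sigma,\tau\in D$, Lemma 1(ii) gives

$$\sum_{\xi\in S_\tau}\Delta_\xi(\sigma)\ge\big(r(S_\tau,\sigma)-\alpha\big)_+ .$$

Suppose $|\log(\sigma/\tau)|\le1/\varepsilon$. Then (2) gives $r(S_\tau,\sigma)\ge e^{-2/\varepsilon}$, which exceeds $\alpha/\varepsilon$ for large $L$. The right side above is then at least $(1-\varepsilon)r(S_\tau,\sigma)$.

Average over $\sigma,\tau\sim\pi$ and over the $n$ runs of $S_\tau$, and apply (3) to these pairs. It follows that the selected run satisfies

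$$\sum_\sigma\pi_\sigma\Delta_\xi(\sigma)\ge\frac{1-\varepsilon}n\sum_{\sigma,\tau}\pi_\sigma\pi_\tau\,K\Big(\log\frac\sigma\tau\Big),\qquad K(x)=e^{-|x|}(1-\varepsilon|x|)_+ .\tag{8}$$

The function $K$ is positive definite, being a product of two such functions. Its integral $A$ is at least $\int e^{-|x|}(1-\varepsilon|x|)\,dx=2(1-\varepsilon)$.

Regard $\pi$ as a measure on $\log\mathcal N$. Let $\nu$ be Lebesgue measure on this interval enlarged by $1/\varepsilon$ at each end. In the bilinear form with kernel $K(x-y)$, we have $\langle\pi,\nu\rangle=A$ and $\langle\nu,\nu\rangle\le A(L+2/\varepsilon)$. By Cauchy–Schwarz, for large $L$,

$$\langle\pi,\pi\rangle\ge\frac A{L+2/\varepsilon}\ge\frac{2(1-\varepsilon)^2}L .$$

Hence the left side of (8) is at least $2(1-\varepsilon)^3/(nL)$.

In a small step, $0\le\lambda\Delta_\xi(\sigma)\le\varepsilon$ on $D$, and $e^{-u}\le1-(1-\varepsilon)u$ on $[0,\varepsilon]$. The step therefore multiplies $W$ by at most

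$$\exp\Big(-\frac{2\lambda(1-\varepsilon)^4}{nL}\Big).$$

Large steps and removals from $D$ do not increase $W$. Initially $W=m$, and $W>e^{-\lambda\alpha}$ as long as $D$ is nonempty. Since $\log m=\varepsilon\lambda\alpha$, the number of small steps is at most

$$1+\frac{(1+\varepsilon)\,\alpha\,nL}{2(1-\varepsilon)^4}\le1+(1-\varepsilon)n .$$

Thus the algorithm stops after at most $n$ steps, with efficiency at least $\alpha$ on the grid. Every point of $\log\mathcal N$ is within $\varepsilon/2$ of the logarithm of a grid level. By (2), the efficiency on $\mathcal N$ is at least $e^{-\varepsilon}\alpha\ge(1-\varepsilon)\alpha$.

The matching lower bound is Theorem 1. □

## 4. POLYNOMIAL SURROGATES

### 4.1. Forward model and prior

Let $\theta$ be uniform on $\Theta=[-1,1]^d$. A *surrogate of size $P$*, where $P\ge1$, is a model

$$g(\theta,\xi)=\sum_{\nu\in\Lambda}Q_\nu(\xi)\Psi_\nu(\theta),\qquad|\Lambda|\le P+1.$$

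Here the $\Psi_\nu$ are the orthonormal tensor Legendre polynomials. The index set is downward closed: $\nu\in\Lambda$ and $0\le\nu'\le\nu$ imply $\nu'\in\Lambda$. Adaptive pseudo-spectral expansions, as used in [3], have this form.

Downward closure gives $\prod_i(\nu_i+1)\le P+1$ for $\nu\in\Lambda$. Hence all total degrees are at most $P$, and

$$\sup_\Theta\Psi_\nu^2=\prod_i(2\nu_i+1)\le(P+1)^2.$$

At most $P$ variables occur, so we may assume $d\le P$. Let $\Psi\in\mathbb R^P$ be the vector of nonconstant basis functions, padded with zeros if necessary. Then

$$|\Psi|^2\le4P^3,\qquad G_S-\mathbb EG_S=Q_S\Psi\tag{9}$$

for a matrix $Q_S$. By the polar decomposition, replacing $Q_S$ with $(Q_S^\top Q_S)^{1/2}$ does not change the gain. We may therefore regard $G_S$ as a centered polynomial map into $\mathbb R^P$, whatever the number of runs.

### 4.2. Information gain and singular values

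The main difficulty is the unbounded range of small noise levels. There we need an estimate that is uniform over all coefficients, including those for which the Jacobian is singular or nearly so.

Let $G:\Theta\to\mathbb R^P$ have Jacobian $J$ with singular values $s_1\ge\dots\ge s_d$. Put $\rho_0(G)=1$ and

$$\rho_k(G)=\max_{\theta\in\Theta}s_1(\theta)\cdots s_k(\theta),\qquad\Phi(G)=\max_{0\le k\le d}\log\rho_k(G).$$

Products of singular values are known to control the covering numbers of polynomial images [20]. To obtain an explicit dependence on $P$, we count separated points on a complex graph, following an idea of Gromov [13]. We use three classical inequalities.

* *Brudnyi–Ganzburg* [5]. If $p$ is a real polynomial of degree at most $q$ and $E\subset\Theta$ has positive measure, then $\sup_\Theta|p|\le(4d|\Theta|/|E|)^q\sup_E|p|$.
* *Bernstein* [10]. If a univariate polynomial of degree at most $q$ has modulus at most $1$ on $[-1,1]$, then its modulus is at most $(2+\sqrt5)^q\le5^q$ on the complex disc of radius $2$.
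* *Lelong* [7, §15]. A closed complex submanifold of complex dimension $d$ in complex Euclidean space has $2d$-dimensional volume at least $\pi^d/d!$ in every open unit ball centered on it.

**Lemma 4**

If $d\le P$ and $G:\Theta\to\mathbb R^P$ is polynomial of degree at most $P$, then

$$\Phi(G)-10P^3\le\mathcal I(G(\theta))\le2\Phi(G)+10P^3 .$$

*Proof*

The matrix $J$ has at most $4^P$ square minors, counting the empty minor as $1$. Each is a polynomial of degree at most $P^2$.

*Lower bound.* The case $k=0$ is trivial, so fix $k\ge1$ with $\rho_k>0$. By the Cauchy–Binet formula, $(s_1\cdots s_k)^2$ is at most the sum of the squared $k\times k$ minors. Hence some minor $p=\det(\partial G_A/\partial\theta_B)$, with $|A|=|B|=k$, satisfies $\|p\|_\infty\ge2^{-P}\rho_k$.

The Brudnyi–Ganzburg inequality gives $\Pr(|p|\le e^{-u}\|p\|_\infty)\le4d\,e^{-u/P^2}$. Integrating the minimum of this bound and $1$ over $u\ge0$, we obtain

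$$\mathbb E\log|p|\ge\log\rho_k-P\log2-P^2\big(1+\log(4P)\big).\tag{10}$$

Fix the coordinates outside $B$. For almost every such choice, $p$ vanishes only on a null set of $\theta_B$, so $G_A$ has a conditional density $f$. By Bézout's theorem, each value of $G_A$ has at most $P^k$ nonsingular preimages. The area formula then gives

$$\int_{[-1,1]^k}f(G_A)\,|p|\,d\theta_B\le P^k.$$

By Jensen's inequality, the conditional differential entropy satisfies

$$h(G_A\mid\theta_{B^c})\ge\mathbb E\log|p|-k\log P.$$

The chain rule and the fact that independent noise increases entropy give

$$\mathcal I(G)\ge h(G_A+Z_A\mid\theta_{B^c})-\tfrac k2\log(2\pi e)\ge\mathbb E\log|p|-k\log P-\tfrac k2\log(2\pi e).$$

Together with (10), this yields $\mathcal I(G)\ge\log\rho_k-10P^3$.

*Upper bound.* Define $\Gamma(\zeta)=(\zeta,G(\zeta))$ for $\zeta\in\mathbb C^d$. Choose a maximal set of points $\theta^1,\dots,\theta^N\in\Theta$ whose images under $\Gamma$ have mutual distances at least $2$. Each $\theta\in\Theta$ can be assigned measurably an index $i(\theta)$ with $|G(\theta)-G(\theta^{i(\theta)})|<2$. Conditioning on this index and using Lemma 1(i) gives

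$$\mathcal I(G)\le\log N+2.$$

The open unit balls about the points $\Gamma(\theta^i)$ are disjoint. The parts of the graph inside them lie over the polydisc $\mathbb D=\{|\zeta_j|\le2\text{ for all }j\}$. The volume element of the graph is $\det(\mathrm{Id}+J^*J)$, so Lelong's inequality gives

$$N\frac{\pi^d}{d!}\le\int_{\mathbb D}\det(\mathrm{Id}+J^*J)\le(4\pi)^d\sup_{\mathbb D}\det(\mathrm{Id}+J^*J).$$

The determinant is the sum of the squared moduli of all square minors of $J$. On $\Theta$, each minor has modulus at most $e^{\Phi(G)}$. Bernstein's inequality, applied to one variable at a time, bounds it on $\mathbb D$ by $5^{P^3}e^{\Phi(G)}$. Therefore

$$N\le P!\,16^P\,5^{2P^3}e^{2\Phi(G)},$$

and $\log N+2\le2\Phi(G)+10P^3$. □

### 4.3. Designs for all noise levels

**Theorem 4**

Consider a surrogate of size $P$ with a uniform prior on $\Theta$, and put $M=\lfloor15+7\log_2P\rfloor$. For every $n\ge1$ there is a list of at most $M$ designs of $n$ runs such that, for each $\sigma>0$, one of them has efficiency at least $1/8$. Consequently,

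$$\Pi((0,\infty))\le8M,\qquad\text{and}\qquad\Pi^{\rm det}((0,\infty))\le16M\quad\text{if }n\ge M .$$

*Proof*

Write $t=\sigma^{-2}$ and $F(t)=I_n^*(\sigma)$. By (1), $F$ is continuous and nondecreasing. We cover $t\in(0,\infty)$ by three ranges.

*Large noise.* Let $S^0$ maximize $\mathbb E|G_S|^2$, and let $V$ be the maximum. Put $t_0=1/(2P^3V)$. By orthonormality and (9), $t|G_{S^0}|^2\le2$ for $t\le t_0$. In this range, Lemma 1(iv) and (i) give

$$I(S^0,\sigma)\ge\frac{tV}{16}\ge\frac{F(t)}8.$$

Thus one design covers $t\le t_0$. Also, $F(t_0)\ge1/(32P^3)$.

*Intermediate noise.* Cover $[1/(32P^3),100P^3]$ by $\lceil\log_2(3200P^6)\rceil\le13+6\log_2P$ intervals of the form $[v,2v]$. Whenever the set $\{t\ge t_0:F(t)\in[v,2v]\}$ is nonempty, take a design that is optimal at its least element. By monotonicity, this design has efficiency at least $1/2$ on the whole set.

*Small noise.* For each power of two $k\le d$, including $k=1$, let $S^{(k)}$ maximize $\rho_k(G_S)$. There are at most $1+\log_2P$ such designs, and they do not depend on $t$.

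Suppose $F(t)\ge100P^3$, and let $S$ be optimal at $t$. By Lemma 4,

$$\Phi(\sqrt t\,G_S)\ge\frac{F(t)-10P^3}2>0.$$

The maximum defining $\Phi(\sqrt t\,G_S)$ is therefore attained at some $j\ge1$. Let $k$ be the largest power of two not exceeding $j$. Since the singular values are ordered, $\rho_k\ge\rho_j^{k/j}$ for every map. Hence

$$\Phi(\sqrt t\,G_{S^{(k)}})\ge\log\rho_k(\sqrt t\,G_S)\ge\tfrac12\Phi(\sqrt t\,G_S).$$

A second application of Lemma 4 gives

$$I(S^{(k)},\sigma)\ge\frac{F(t)-10P^3}4-10P^3\ge\frac{F(t)}8 .$$

The three ranges use at most $M$ designs. Choosing one uniformly at random proves the bound on $\Pi$. For the bound on $\Pi^{\rm det}$, construct the list for $\lfloor n/M\rfloor$ runs and apply Lemma 3. □

### 4.4. A matching lower bound

**Theorem 5**

There is an absolute constant $c>0$ with the following property. For all integers $1\le n\le P$, some surrogate of size $P$, with scalar outputs and a uniform prior on $[-1,1]^n$, has

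$$\Pi((0,\infty))\ge c\log(P/n)$$

for designs of $n$ runs. In particular, when $n\le\sqrt P$, the price bounds and the length of the list in Theorem 4 are optimal up to absolute constants.

*Proof*

We make the construction of Proposition 1 quantitative. The letter $C$ denotes absolute constants. By Lemma 2, there is an absolute $\eta\in(0,\log2)$ such that $\mathcal I(X_\epsilon)\ge H(\epsilon)/2$ whenever $H(\epsilon)\le\eta$.

For $1\le j\le m$, put $\sigma_j=e^j$, choose $\epsilon_j$ with $H(\epsilon_j)=\eta e^{-j}$, and define on $[-1,1]$

$$f_j(u)=\sigma_j\sqrt{2\log(1/\epsilon_j)}\;\mathbf 1\{u\le-1+2\epsilon_j\}.$$

For uniform $u$, (5) and the choice of $\eta$ give

$$\mathcal I(f_j/\sigma_i)\le\eta e^{-i-|i-j|},\qquad\mathcal I(f_i/\sigma_i)\ge\tfrac12\eta e^{-i}.$$

Since $H(\epsilon)\le2\sqrt\epsilon$, we have $\log(1/\epsilon_j)\le Cm$. Thus $\|f_j\|_\infty^2\le Cme^{2m}$.

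Replace the jump of $f_j$ by a linear ramp of width $h=q^{-2/3}$. Jackson's theorem [10] approximates a function with Lipschitz constant $a$ uniformly within $Ca/q$ by a polynomial of degree $q$. We obtain polynomials $\tilde f_j$ of degree at most $q$ with

$$\mathbb E|f_j-\tilde f_j|^2\le Cme^{2m}\big(h+(hq)^{-2}\big)\le Cme^{2m}q^{-2/3}.$$

Hence there is an absolute $C_1$ such that $q\ge e^{C_1m}$ makes this error at most $\frac14\eta e^{-2m}$. Since $\sigma_i\ge1$, Lemma 1(i) then gives

$$\mathcal I\big((f_j-\tilde f_j)/\sigma_i\big)\le\tfrac18\eta e^{-2m}\le\tfrac18\eta e^{-i-|i-j|}.$$

By Lemma 1(iii),

$$\mathcal I(\tilde f_j/\sigma_i)\le2\eta e^{-i-|i-j|},\qquad\mathcal I(\tilde f_i/\sigma_i)\ge\tfrac18\eta e^{-i}.\tag{11}$$

Let the setup $(j,l)$, with $1\le l\le n$, have output $\tilde f_j(\theta_l)$. This is a surrogate of size $nq$, whose index set lies on the coordinate axes. The runs $(i,1),\dots,(i,n)$ have independent outputs, so $I_n^*(\sigma_i)\ge n\eta e^{-i}/8$. By (11) and subadditivity, every design satisfies

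$$\frac1m\sum_{i=1}^m r(S,\sigma_i)\le\frac{16}m\sum_j\frac{n_j}n\sum_ie^{-|i-j|}\le\frac{48}m .$$

The price is therefore at least $m/48$. Take $q=\lfloor P/n\rfloor$ and $m=\lfloor(\log q)/C_1\rfloor$. If this gives $m=0$, then $P/n$ is bounded by an absolute constant, and the claim follows from $\Pi\ge1$.

Finally, a list of $M'$ designs with the property in Theorem 4 gives $\Pi\le8M'$. The lower bound on the price thus bounds the length of any such list. □

## 5. CONCLUSION

The dependence of the optimal design on the noise level, observed in [3], cannot in general be removed by a better non-adaptive design procedure. For randomized designs, its worst-case cost is exactly the magnitude of the set of logarithmic noise levels, and polynomial models with one uniform parameter come arbitrarily close to this value. For a wide interval of levels and at least $(\log\kappa)^2$ runs, a deterministic greedy procedure has the same worst-case cost to leading order. For a downward closed polynomial surrogate under a uniform prior on a box, logarithmically many designs in the number of terms suffice for all noise levels.

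Two questions remain. The bounds for surrogates are matched here only when the number of runs is at most a fixed power of $P$ below one, and their sharp constant is not determined. Also, the lower bounds do not cover adaptive campaigns, in which early runs can be used to estimate the noise level.
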